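\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{Remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}_p(\kappa)}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{On the cost of correlations for sign recovery by thresholded LASSO\\ under Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tardivel and Bogdan proved that thresholded LASSO and thresholded Basis Pursuit recover the sign of a large vector $\beta$ in the model $Y=X\beta+\varepsilon$ exactly when this sign is identifiable. Their simulations suggest that correlations between predictors leave the proportion of identifiable sign vectors unchanged. We determine how far this is true when the rows of $X$ are iid centered Gaussian vectors with unit variances and a correlation matrix of condition number at most $\kappa$. For a uniformly random sign vector with $k\ge2$ non-zero entries among $p$, and any fixed probability of success, the worst-case sample size is of order
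$$\min\left\{p,\ k\kappa^{1/3}+M\log(ep/M)\right\},\qquad M=\min\left\{p,\ k\bigl(1+\kappa\sqrt{k/p}\bigr)\right\}.$$
Two explicit correlation matrices give the lower bound. The matching upper bound improves, for random supports, the bound of order $\kappa k\log p$ given by restricted eigenvalues. When $p/k\to\infty$, the Donoho--Tanner sample size $2k\log(p/k)$ stays correct to first order for all these correlation matrices if and only if $\kappa=o(\log^3(p/k))$.
\end{abstract}

\section{Introduction}

We observe $Y=X\beta+\varepsilon$, where $X=(X_1|\dots|X_p)$ has $n$ rows, $\varepsilon$ is noise and $\beta\in\R^p$ has $k$ non-zero entries. The target is the sign vector $S(\beta)\in\{-1,0,1\}^p$. We ask how many additional observations correlations between the predictors can cost.

\subsection{Identifiability and thresholded LASSO}

LASSO minimizes $\frac12\|Y-X\gamma\|_2^2+\lambda\|\gamma\|_1$ over $\gamma\in\R^p$, with $\lambda>0$. Basis Pursuit Denoising (BPDN) minimizes $\|\gamma\|_1$ subject to $\|Y-X\gamma\|_2^2\le R$, and Basis Pursuit is the case $R=0$. A sign vector $s$ is \emph{identifiable} if it is the only minimizer of $\|\gamma\|_1$ subject to $X\gamma=Xs$.

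Let $X$ have rank $n$ and columns in general position, and let $\widehat\beta$ be one of these estimators. Tardivel and Bogdan \cite[Theorem 1]{TB} proved the following alternative.
\begin{itemize}
\item[(F)] If $S(\beta)$ is not identifiable then, whatever the noise and the tuning parameter, $\widehat\beta_i\beta_i\le0$ for some $i$ with $\beta_i\neq0$. Hence every threshold fails.
\item[(S)] Suppose that $s$ is identifiable, and fix the noise and the tuning parameter. Let $\beta$ have sign $s$, with non-zero entries tending to infinity in absolute value and having bounded ratios. Then a suitable thresholding of $\widehat\beta$ eventually returns $s$.
\end{itemize}
They summarize a design by its \emph{identifiability curve} $p^X_{\rm Idtf}(k)$, the fraction of identifiable vectors among sign vectors with $k$ non-zero entries. In their experiments, strong equal correlations between Gaussian predictors leave this curve in place, while the analogous curve for the irrepresentability condition collapses. They conclude that identifiability appears insensitive to the correlation structure. The present article finds the limits of this observation.

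\subsection{Sign recovery under correlated designs}

For iid Gaussian entries and $p/k\to\infty$, a given sign vector becomes identifiable at $n=(2+o(1))k\log(p/k)$ \cite{DT,ALMT}. Suppose now that the rows are $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and condition number at most $\kappa$. The restricted eigenvalue bound of Raskutti, Wainwright and Yu \cite{RWY} shows that $C\kappa k\log p$ observations suffice. The factor $\kappa$ cannot be removed when the sign vector is chosen with knowledge of $\Sigma$ (Remark \ref{prescribed}). However, the identifiability curve is an average, and such sign vectors may be rare.

Random supports and signs were studied by Cand\`es and Plan \cite{CP}, under the assumption that all correlations are $O(1/\log p)$. When $k$ is proportional to $p$ and $\kappa$ is bounded, the behaviour of LASSO is described by equations involving $\Sigma$ \cite{CMW,Huang}. Huang \cite{Huang} shows that the transition then does depend on $\Sigma$. Kelner, Koehler, Meka and Rohatgi give ill-conditioned designs on which LASSO fails for specially chosen signals \cite{KKMR1}, and show that rescaling the predictors can help \cite{KKMR2}. Chandrasekaran, Meka and Stavropoulos \cite{CMS} obtain a small prediction error on random supports from a number of observations polynomial in $k$, $\log p$ and $\log\log\kappa$, with an algorithm that changes the basis.

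To our knowledge, the worst-case dependence on $\kappa$ of ordinary $\ell_1$ minimization on a random support was not known. Theorem \ref{main} shows that the sample size is of order
\begin{equation}\label{Psi}
\Psi(p,k,\kappa):=\min\left\{p,\ k\kappa^{1/3}+M\log\frac{ep}{M}\right\},\qquad M:=\min\left\{p,\ k\Bigl(1+\kappa\sqrt{k/p}\Bigr)\right\}.
\end{equation}
The upper and lower bounds agree up to constant factors for all $2\le k\le p$ and $\kappa\ge1$.

\subsection{Illustration of the main result}

Table \ref{regimes} lists the four regimes of (\ref{Psi}). As an example, take $k\asymp\kappa\asymp p^{1/3}$. Independent predictors need of order $p^{1/3}\log p$ observations, and restricted eigenvalues guarantee success with $p^{2/3}\log p$. The worst case for a typical sign vector is $p^{4/9}$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Condition number & Order of $\Psi$ & Least favourable design\\ \hline
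$\kappa\le L^3$ & $kL$ & independent predictors\\
$L^3\le\kappa\le(p/k)^{3/4}L^{-3/2}$ & $k\kappa^{1/3}$ & Section \ref{cluster}\\
$(p/k)^{3/4}L^{-3/2}\le\kappa\le(p/k)^{3/2}$ & $k\kappa\sqrt{k/p}\,\log\bigl(e(p/k)^{3/2}/\kappa\bigr)$ & Section \ref{pairs}\\
$\kappa\ge(p/k)^{3/2}$ & $p$ & Section \ref{pairs}
\end{tabular}
\caption{Worst-case sample size for large $p/k$, with $L=\log(p/k)$.}
\label{regimes}
\end{table}

\subsection{Organization of the article}

Section 2 states the two main theorems and their consequence for thresholded estimators. Section 3 constructs the correlation matrices behind the lower bounds. Section 4 compares identifiability with the null space property and with irrepresentability, and returns to the experiment of \cite{TB}. The Appendix contains the proofs.

\subsection{Notation and assumptions}

\begin{itemize}
\item $\cS$ is the set of positive definite $p\times p$ matrices with unit diagonal and $\lambda_{\max}/\lambda_{\min}\le\kappa$.
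\item The rows of $X$ are iid $\mathcal N(0,\Sigma)$. When $n\le p$, almost surely $X$ has rank $n$ and columns in general position, so (F) and (S) apply.
\item A random sign vector $s$ is uniform among those with exactly $k$ non-zero entries, and independent of $X$. Its support is $I$. We put $\nu:=k/p$ and $L:=\log(p/k)$.
\item $p^X_{\rm NSP}(k)$ is the fraction of sets of size $k$ on which all $2^k$ sign vectors are identifiable. This is the null space property of the set.
\item For $\alpha\in(0,1)$, we define
$$n_\alpha(\Sigma,k):=\min\{n:\ \E\,p^X_{\rm Idtf}(k)\ge\alpha\},\qquad \bar n_\alpha(\Sigma,k):=\min\{n:\ \E\,p^X_{\rm NSP}(k)\ge\alpha\}.$$
Both expectations are non-decreasing in $n$. Identifiability forces $X_I$ to be injective, so $k\le n_\alpha\le\bar n_\alpha\le p$.
\item A prime denotes transposition. The positive constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ depend only on $\alpha$. They may change from line to line.
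\end{itemize}

\section{Necessary and sufficient sample sizes under correlations}

\begin{thm}\label{main}
Let $\alpha\in(0,1)$, $2\le k\le p$ and $\kappa\ge1$.\\
{\bf Necessary sample size:} There is $\Sigma\in\cS$ such that $n_\alpha(\Sigma,k)\ge c_\alpha\Psi(p,k,\kappa)$.\\
{\bf Sufficient sample size:} Every $\Sigma\in\cS$ satisfies $n_\alpha(\Sigma,k)\le\bar n_\alpha(\Sigma,k)\le C_\alpha\Psi(p,k,\kappa)$.
\end{thm}

The bound on $\bar n_\alpha$ means that only the support has to be random. The signs may be chosen afterwards, even as a function of $X$. Together with (F) and (S), Theorem \ref{main} gives the following statement.

\begin{corr}
In the setting of Theorem \ref{main}, let $n\le p$ and let $s$ be a random sign vector.\\
{\bf Failure:} There is $\Sigma\in\cS$ for which $n<c_\alpha\Psi$ implies the following with probability greater than $1-\alpha$. Thresholded LASSO and thresholded BPDN miss the sign of every $\beta$ with $S(\beta)=s$, for every noise, tuning parameter and threshold.\\
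{\bf Success:} If $\Sigma\in\cS$ and $n\ge\min\{p,C_\alpha\Psi\}$ then, with probability at least $\alpha$, the conclusion of {\rm(S)} holds for all sign vectors with support $I$.
\end{corr}

The second theorem tells exactly when correlations leave the leading constant of the transition unchanged.

\begin{thm}\label{first}
Fix $\alpha\in(0,1)$ and consider a sequence of triples $(p,k,\kappa)$ with $k\ge1$, $\kappa\ge1$ and $p/k\to\infty$.\\
{\bf No effect:} If $\kappa/\log^3(p/k)\to0$, then
$$\sup_{\Sigma\in\cS}\left|\frac{n_\alpha(\Sigma,k)}{2k\log(p/k)}-1\right|\to0.$$
{\bf Loss:} If $\liminf\kappa/\log^3(p/k)>0$, then
$$\liminf\ \sup_{\Sigma\in\cS}\frac{n_\alpha(\Sigma,k)}{2k\log(p/k)}>1.$$
\end{thm}

By passing to subsequences, the conclusion of the first part holds if and only if $\kappa=o(\log^3(p/k))$. No incoherence is assumed there, and individual correlations may tend to $1$.

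\section{Two least favourable correlation matrices}

Both constructions start from unit vectors $y_1,\dots,y_p$, arranged in blocks that span mutually orthogonal subspaces. An index outside the blocks is called \emph{free}, and its vector is orthogonal to all the others. Let $\Gamma$ be the Gram matrix of the $y_j$. For $a_0\in(0,1]$ we set
\begin{equation}\label{ridge}
\Sigma:=(1-a_0)\Gamma+a_0\,Id.
\end{equation}
This matrix has unit diagonal and its eigenvalues lie in $[a_0,\|\Gamma\|]$. Throughout, $\omega:=\alpha/100$.

\subsection{Clusters with a core and a rim}\label{cluster}

Take an integer $r\ge2$ and a real $N\ge r$. Put $B:=\lceil2r/\omega\rceil\le3r/\omega$ and assume that $B\le\omega p/k$. Form $\lfloor p/B\rfloor$ blocks of size $B$. Each block has its own orthonormal vectors $e_0,\dots,e_r$ and consists of
\begin{itemize}
\item $B-2r$ copies of $e_0$, which we call the \emph{core};
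\item the $2r$ vectors $\sqrt{1-1/N}\,e_0\pm N^{-1/2}e_l$, $1\le l\le r$, which we call the \emph{rim}.
\end{itemize}
Use $a_0:=1/(rN)$ in (\ref{ridge}). Since $\|\Gamma\|\le B$, the condition number is at most $3r^2N/\omega$.

\begin{prop}\label{propcluster}
For $N=r$, this matrix has condition number at most $3r^3/\omega$ and $n_\alpha(\Sigma,k)\ge c_\alpha kr$.
\end{prop}

Informally, most active predictors belong to a core. When $N=r$, the rim surrounds such a predictor in $r$ directions, and the predictor lies only $O(1/r)$ away from the convex hull of the rim. Separating the two costs of order $r$ observations for each active block. The block size contributes a factor $r$ to the condition number and $a_0$ contributes $r^2$, which explains the cube root.

\subsection{Blocks containing all pairwise sums}\label{pairs}

Assume that $k\ge2$ and $p/k\ge4\omega^{-3}$. Put
$$G:=\lceil\omega k\rceil,\qquad r:=\bigl\lfloor\sqrt{\omega p/G}\bigr\rfloor\ge1/\omega,\qquad q:=\bigl\lfloor(1-2\omega)p/(Gr)\bigr\rfloor.$$
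Form $G$ blocks. Each has its own orthonormal vectors $e_1,\dots,e_r$ and consists of
\begin{itemize}
\item $q$ copies of each $e_l$, which we again call the core;
\item the $r(r-1)$ vectors $(e_l\pm e_m)/\sqrt2$, $l<m$.
\end{itemize}
As $Gr\le Gr^2\le\omega p$, there are at least $(1-3\omega)p$ core indices and $p_0\ge\omega p$ free indices. On the span of a block, $\sum_jy_jy_j'=(q+r-1)Id$. Hence
\begin{equation}\label{normGamma}
\|\Gamma\|=q+r-1\le(3/\omega)\sqrt{p/k}.
\end{equation}
Use $a_0:=\min\{1,\|\Gamma\|/\kappa\}$ in (\ref{ridge}), so that $\Sigma\in\cS$.

\begin{prop}\label{proppairs}
This matrix satisfies $n_\alpha(\Sigma,k)\ge c_\alpha M\log(ep/M)$, with $M$ as in (\ref{Psi}).
\end{prop}

Replacing two orthogonal predictors by their normalized sum lowers the $\ell_1$ norm from $2$ to $\sqrt2$. Triples of this kind are a classical obstacle for LASSO \cite{ZY}. In our design, almost every pair in a block of size of order $p/k$ belongs to such a triple, although the largest eigenvalue is only of order $\sqrt{p/k}$.

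\section{Identifiability, null space and irrepresentability curves}

The null space property was used for thresholded Basis Pursuit by Descloux and Sardy \cite{DS}. The next inequality is how we pass from random signs to arbitrary signs in Theorem \ref{main}. Its proof changes one coordinate at a time, as in McDiarmid's comparison of percolation models \cite{McD}. A related factor $2$, for one fixed sign pattern, appears in \cite{CLMW}.

\begin{prop}\label{nsp}
For every matrix $X$ and every $k\le p/2$, we have $1-p^X_{\rm NSP}(k)\le2\bigl(1-p^X_{\rm Idtf}(2k)\bigr)$.
\end{prop}

Let $p^X_{\rm IC}(k)$ be the irrepresentability curve of \cite{TB}. It is the fraction of sign vectors with $k$ non-zero entries for which $X_I$ is injective and $\max_{j\notin I}|X_j'X_I(X_I'X_I)^{-1}s_I|\le1$. In contrast with Theorem \ref{first}, a condition number arbitrarily close to $1$ can destroy this curve. The proof repeats an example of the type given in \cite{ZY} over many blocks.

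\begin{prop}\label{ic}
For each $\kappa>1$ there is $\gamma<1$ with the following property. If $p\to\infty$ and $p^\gamma\le k\le p/2$, then there are matrices $\Sigma\in\cS$ for which $\sup_n\E\,p^X_{\rm IC}(k)\to0$.
\end{prop}

\begin{Remark}\rm
The correlated design of \cite{TB} has $\Sigma=0.1\,Id+0.9\,{\bf 1}{\bf 1}'$. Its condition number is large, but it is harmless for a simple reason. If $\Sigma=\Sigma_0+FF'$, where $F$ has $d$ columns, write $X=X_0+ZF'$ with independent Gaussian matrices $X_0$ and $Z$. Choose $Q$, depending only on $Z$, with $n-d$ orthonormal rows and $QZ=0$. Then $QX$ has iid $\mathcal N(0,\Sigma_0)$ rows and $\ker X\subset\ker QX$. Therefore $n_\alpha(\Sigma,k)\le n_\alpha(\Sigma_0,k)+d$. In particular, equal positive correlations cost at most one observation.
\end{Remark}

\section{Conclusion}

For Gaussian predictors with unit variances and $p/k\to\infty$, the insensitivity of identifiability to correlations holds to first order, uniformly over $\cS$, exactly when $\kappa=o(\log^3(p/k))$. Beyond this point and for $k\ge2$, the worst-case sample size grows first like $k\kappa^{1/3}$. It later grows almost linearly in $\kappa$, and is of order $p$ once $\kappa$ reaches $(p/k)^{3/2}$. No choice of tuning parameter or threshold avoids these losses.

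These results concern the unweighted $\ell_1$ norm, with variances normalized in the population. The lower bounds make no claim about procedures that rescale the columns or change the basis, such as those of \cite{KKMR2,CMS}.

\section{Appendix}

Let $a\le1\le b$ be the extreme eigenvalues of $\Sigma$, let $A:=\Sigma^{1/2}$, and let $x_1,\dots,x_p$ be the columns of $A$. They are unit vectors with $x_i'x_j=\Sigma_{ij}$. Since $\Sigma^2\preceq b\Sigma$,
\begin{equation}\label{rows}
\sum_i\Sigma_{ij}^2\le b\quad\text{for every }j.
\end{equation}
For $\Sigma\in\cS$ we have $1/a\le\kappa/b$ and $b\le\kappa$. We also use $\P(i,l\in I)\le\nu^2$ for $i\ne l$.

\subsection{Reduction to a statistical dimension}

The vector $s$ is identifiable if and only if $\ker X$ meets the descent cone
$$\cD(s):=\Bigl\{h\in\R^p:\ \sum_{i\in I}s_ih_i+\sum_{j\notin I}|h_j|\le0\Bigr\}$$
only at $0$. Let $g\sim\mathcal N(0,Id)$ and $z\sim\mathcal N(0,\Sigma)$. For fixed $s$, the statistical dimension of the convex cone $A\cD(s)$ is the mean squared norm of the projection of $g$ onto it. It lies in $[0,p]$ and equals
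\begin{equation}\label{delta}
\delta(s)=\E\sup_{h\in\cD(s)}\bigl(2z'h-h'\Sigma h\bigr)=\E\,{\rm dist}\bigl(g,(A\cD(s))^\circ\bigr)^2,
\end{equation}
where $^\circ$ denotes the polar cone. Any random $h\in\cD(s)$, defined jointly with $z$, gives a lower bound. For upper bounds we use that, for $\tau\ge0$,
\begin{equation}\label{polar}
x_i'w=\tau s_i\ \ (i\in I)\quad\text{and}\quad|x_j'w|\le\tau\ \ (j\notin I)\qquad\Longrightarrow\qquad w\in(A\cD(s))^\circ.
\end{equation}

\begin{lemm}\label{transfer}
Let $s$ be random and $\Delta\ge0$. If $\P(\delta(s)\ge\Delta)\ge1-\alpha/2$, then $\sqrt{n_\alpha}\ge\sqrt\Delta-C_\alpha$, and hence $n_\alpha\ge c_\alpha\Delta$. If $\P(\delta(s)\le\Delta)\ge(1+\alpha)/2$, then $\sqrt{n_\alpha}\le\sqrt\Delta+C_\alpha$.
\end{lemm}
{\bf Proof:} We use the approximate kinematic formula \cite[Theorem 7.1]{ALMT}. Take a convex cone of statistical dimension $\delta$ and a uniformly random subspace of codimension $n$, and put $t=|n-\delta|$. Except with probability at most $4\exp(-t^2/(8(\delta+t)))$, their intersection is trivial if $n\ge\delta$ and non-trivial if $n\le\delta$. Since $\delta+t\le2\max\{n,\delta\}$, this probability is at most $4\exp(-(\sqrt n-\sqrt\delta)^2/16)$.

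The formula applies to $A\cD(s)$ and $\ker(XA^{-1})$, because $XA^{-1}$ is standard Gaussian. Choose $t_\alpha>0$ with $4e^{-t_\alpha^2/16}<\min\{\alpha,1-\alpha\}/2$. Under the first hypothesis, $\sqrt n\le\sqrt\Delta-t_\alpha$ gives $\E p^X_{\rm Idtf}(k)<\alpha$. The bound $n_\alpha\ge c_\alpha\Delta$ then follows from $n_\alpha\ge1$. Under the second hypothesis, $n=\min\{p,\lceil(\sqrt\Delta+t_\alpha)^2\rceil\}$ gives $\E p^X_{\rm Idtf}(k)\ge\alpha$.\qed

\subsection{Proof of the necessary sample size in Theorem \ref{main}}

\begin{lemm}\label{hub}
Let $\Sigma$ be the matrix of Section \ref{cluster}. With probability at least $1-6\omega$ over $s$, there are an integer $U\in[k/2,k]$ and a random vector $h\in\cD(s)$, defined jointly with $z$, such that, given $s$,
$$\E\,z'h\ge\frac{Ur}9,\qquad h'\Sigma h\le\frac{Ur}9,\qquad|s'\Sigma h|\le\frac{Ur}{3\sqrt N}.$$
\end{lemm}
{\bf Proof:} Call $i\in I$ isolated if it lies in a core and no other element of $I$ lies in its block. A uniformly chosen element of $I$ is outside the cores with probability at most $2r/B+B/p\le2\omega$. It shares its block with probability at most $kB/p\le\omega$. By Markov's inequality, the number $U$ of isolated indices is at least $k/2$ with probability at least $1-6\omega$.

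Realize $z_j=\sqrt{1-a_0}\,y_j'\xi+\sqrt{a_0}\,\zeta_j$, where $\xi$ and $\zeta$ are independent standard Gaussian vectors. We define a vector $f\in\R^p$ which vanishes outside the blocks of isolated indices. In the block of an isolated $i$, put $f_i=-s_i$. For each $l\le r$, put $f_j=s_i/r$ at the rim index $j$ with
$$y_j=\sqrt{1-1/N}\,e_0+s_i\,{\rm sign}(e_l'\xi)\,N^{-1/2}e_l.$$
The other entries of the block are zero. Then $f\in\cD(s)$, and in each of these blocks
$$\sum_jf_jy_j=s_i\bigl(\sqrt{1-1/N}-1\bigr)e_0+\frac1{r\sqrt N}\sum_{l=1}^r{\rm sign}(e_l'\xi)\,e_l,\qquad\sum_jf_j^2\le2.$$
The first vector has squared norm at most $N^{-2}+(rN)^{-1}\le2a_0$. As $a_0\le1/4$, summing over the blocks gives
$$\E\,z'f=U\sqrt{\frac{2(1-a_0)}{\pi N}}\ge\frac{2U}{3\sqrt N},\qquad f'\Sigma f\le\frac{4U}{rN},\qquad|s'\Sigma f|\le U\Bigl(\frac1N+a_0\Bigr)\le\frac{2U}N.$$
Take $h=(r\sqrt N/6)f$.\qed

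\noindent{\bf Proof of Proposition \ref{propcluster}:} By (\ref{delta}) and Lemma \ref{hub}, $\delta(s)\ge Ur/9\ge kr/18$ with probability at least $1-\alpha/2$. Apply Lemma \ref{transfer}.\qed

\noindent{\bf Proof of Proposition \ref{proppairs}:} Call a block good if its core contains two elements of $I$ with different vectors $y_j$. We first show that a given block is good with probability at least $1-17\omega$.

Let $Z$ be the number of elements of $I$ in its core. If $G=1$, looking at two elements of $I$ gives $\P(Z\le1)\le6\omega$. If $G\ge2$, then $G\le2\omega k$, so the hypergeometric variable $Z$ has $\E Z\ge(1-3\omega)k/G\ge1/(4\omega)$ and ${\rm Var}\,Z\le\E Z$. Chebyshev's inequality gives $\P(Z\le1)\le4/\E Z\le16\omega$. Given $Z\ge2$, two of these elements chosen at random have the same vector with probability at most $1/r\le\omega$. This proves the claim. By Markov's inequality, the number $U$ of good blocks is at least $G/2$ with probability at least $1-34\omega\ge1-\alpha/2$.

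Fix such an $s$. In each good block choose core indices $i,l\in I$ with $y_i\neq y_l$. There are an index $j$ and a sign $\sigma$ with $s_iy_i+s_ly_l=\sigma\sqrt2\,y_j$. Put
$$h_i=-s_i,\qquad h_l=-s_l,\qquad h_j=\sigma\sqrt2.$$
Next let $m:=\min\{p_0,\lceil U/a_0\rceil\}$ and form $m$ disjoint groups of $\lfloor p_0/m\rfloor$ free indices. In each group, put $h_j={\rm sign}(z_j)\,U/(2m)$ at the index maximizing $|z_j|$. All other entries of $h$ are zero.

We have $h\in\cD(s)$, because $-2U+\sqrt2U+U/2<0$ and $s_jh_j\le|h_j|$ for every $j$. In each block $\sum_jh_jy_j=0$. As $a_0\le2U/m$,
$$h'\Sigma h=4a_0U+\frac{U^2}{4m}\le\frac{9U^2}m.$$
The free coordinates of $z$ are iid standard Gaussian, and the entries of $h$ in the blocks do not depend on $z$. Thus $\E\,z'h\ge cU\sqrt{\log(ep_0/m)}$. Using the best multiple of $h$ in (\ref{delta}), we obtain
\begin{equation}\label{pairbound}
\delta(s)\ge c\,m\log(ep_0/m).
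\end{equation}
By (\ref{normGamma}), $1/a_0\ge\omega(1+\kappa\sqrt\nu)/6$. Hence $m\ge c_0M$ and $p_0\ge c_0p$, with $c_0=\omega^2/12$. The function $x\mapsto x\log(ep_0/x)$ increases on $(0,p_0]$, so $\delta(s)\ge c\,c_0M\log(ep/M)$. Apply Lemma \ref{transfer}.\qed

\noindent{\bf Proof of the necessary sample size:} If $p/k<4\omega^{-3}$, the bound $n_\alpha\ge k$ suffices. Otherwise, since $\Psi\le\min\{p,k\kappa^{1/3}\}+M\log(ep/M)$, it is enough to find one matrix for each of the two terms. Proposition \ref{proppairs} handles the second term. For the first, take
$$r=\bigl\lfloor(\omega^2/3)\min\{\kappa^{1/3},p/k\}\bigr\rfloor.$$
If $r<2$, use $n_\alpha\ge k$ again. If $r\ge2$, then $B\le\omega p/k$ and $3r^3/\omega\le\kappa$, so Proposition \ref{propcluster} applies.\qed

\begin{Remark}\label{prescribed}\rm
For a prescribed sign vector the cost is linear in $\kappa$. Let $2\le k\le p/4$ and $\kappa\ge2$. Take $U=\lfloor k/2\rfloor$ blocks $\{e_1,e_2,(e_1+e_2)/\sqrt2\}$ and $a_0=2/\kappa$. Here $\|\Gamma\|=2$, so $\Sigma\in\cS$. If $s$ equals $1$ on the first two indices of every block, the proof of (\ref{pairbound}) gives $\delta(s)\ge c\min\{p,\kappa k\}$.
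\end{Remark}

\subsection{Proof of the sufficient sample size in Theorem \ref{main}}

For $j\notin I$, let $\mu_j:=\max_{i\in I}|\Sigma_{ij}|<1$. The next lemma shows that a dual certificate needs little slack at predictors close to the active ones. Distances to the span of the active predictors play a similar role in the prediction bounds of Dalalyan, Hebiri and Lederer \cite{DHL}.

\begin{lemm}\label{slack}
Fix $s$. If $v_I=s_I$, $\|v\|_\infty\le1$ and $\tau\ge0$, then
$$\delta(s)\le k+\tau^2\|A^{-1}v\|_2^2+4\sum_{j\notin I}e^{-t_j^2/2},\qquad t_j:=\frac{\tau(1-|v_j|)}{\sqrt{1-\mu_j^2}}.$$
\end{lemm}
{\bf Proof:} Let $J:=\{j\notin I:t_j\le1\}$, let $V$ be the orthogonal complement of $\{x_j:j\in I\cup J\}$, and let
$$K:=\{w\in V:\ |x_j'w|\le\tau(1-|v_j|)\text{ for all }j\notin I\cup J\}.$$
Write $g_V$ for the projection of $g$ onto $V$. For $j\notin I$, the variance of $x_j'g_V$ is at most $1-\mu_j^2$, because $V$ is orthogonal to each $x_i$ with $i\in I$. By \v Sid\'ak's inequality \cite{Sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $1-x\ge e^{-2x}$ on $[0,e^{-1/2}]$,
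$$\P(g_V\in K)\ge\prod_{j\notin I\cup J}\bigl(1-e^{-t_j^2/2}\bigr)\ge\exp\Bigl(-2\sum_{j\notin I\cup J}e^{-t_j^2/2}\Bigr).$$
Talagrand's inequality \cite{Tal} bounds the squared $W_2$ distance to the standard Gaussian measure by twice the relative entropy. Applied to the law of $g_V$ conditioned on $K$, it gives $\E\,{\rm dist}(g_V,K)^2\le-2\log\P(g_V\in K)$. Let $\Pi_K$ be the projection onto $K$. Then
$$\E\|g-\Pi_Kg\|_2^2\le k+|J|+4\sum_{j\notin I\cup J}e^{-t_j^2/2}\le k+4\sum_{j\notin I}e^{-t_j^2/2}.$$
The vector $w=\tau A^{-1}v+\Pi_Kg$ satisfies (\ref{polar}). As $K$ is symmetric, $g-\Pi_Kg$ is centered. Hence $\E\|g-w\|_2^2=\tau^2\|A^{-1}v\|_2^2+\E\|g-\Pi_Kg\|_2^2$, and (\ref{delta}) concludes the proof.\qed

We build $v$ by clipping $u:=\Sigma s$. Fix $\theta\in(0,1/2]$. Put $\tilde v_I:=s_I$, and for $j\notin I$ let $\tilde v_j$ be the point nearest to $u_j$ in $[-c_j,c_j]$, where $c_j:=\mu_j+\theta(1-\mu_j)$. Clipping occurs only when at least two active predictors contribute to $u_j$, which makes it cheap.

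\begin{lemm}\label{clip}
For random $s$, we have $\E\|\tilde v-\Sigma s\|_2^2\le2k\nu b^2/\theta^2$.
\end{lemm}
{\bf Proof:} The signs are independent and symmetric given $I$. So (\ref{rows}) yields
$$\E\sum_{j\in I}(u_j-s_j)^2=\sum_{i\ne j}\P(i,j\in I)\Sigma_{ij}^2\le k\nu b.$$
Now fix $j$, write $q_i:=\Sigma_{ij}s_i$, and put
$$Q:=\sum_iq_i^2,\qquad W:=\sum_{i\ne l}q_iq_l=u_j^2-Q,\qquad Z:=\sum_{i\ne l}q_i^2q_l^2.$$
Then $\E W^2=2\E Z$, and $\E Z\le\nu^2b^2$ by (\ref{rows}). Suppose that $j\notin I$. As $\mu_j=\max_i|q_i|$, we have $Z\ge Q(Q-\mu_j^2)\ge(Q-\mu_j^2)^2$. Also $c_j\ge\max\{\mu_j,\theta\}$. If $|u_j|>c_j$, it follows that
$$|u_j|-c_j=\frac{u_j^2-c_j^2}{|u_j|+c_j}\le\frac{W+Q-\mu_j^2}{2\theta}\le\frac{|W|+\sqrt Z}{2\theta}.$$
Thus $\E\bigl[{\bf 1}_{j\notin I}(\tilde v_j-u_j)^2\bigr]\le\E(W^2+Z)/(2\theta^2)\le3\nu^2b^2/(2\theta^2)$. Sum over $j$ and use $k\nu b\le k\nu b^2/(4\theta^2)$.\qed

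\begin{lemm}\label{master}
For random $s$ and all $\theta\in(0,1/2]$, $\eta\in[0,1]$, $\tau\ge0$,
$$\frac{\E\,\delta(s)}k\le1+\tau^2\Bigl(1+\frac{2b}\theta\sqrt{\frac\nu a}+\frac\eta{\sqrt a}\Bigr)^2+\frac{4b}{\theta^2}\,e^{-\tau^2\eta/8}+\frac4\nu\,e^{-(1-\theta)^4\tau^2/2}.$$
\end{lemm}
{\bf Proof:} Apply Lemma \ref{slack} to $v=(1-\eta)\tilde v+\eta s$. We have
$$\|A^{-1}v\|_2\le\|As\|_2+a^{-1/2}\|\tilde v-\Sigma s\|_2+\eta\sqrt{k/a}.$$
Since $\E\|As\|_2^2=k$, Minkowski's inequality and Lemma \ref{clip} give the second term. For $j\notin I$,
$$1-|v_j|\ge1-(1-\eta)c_j\ge\max\{\eta,\ (1-\theta)(1-\mu_j)\}.$$
Multiplying these two lower bounds and using $1-\mu_j^2\le2(1-\mu_j)$, we get $t_j^2/2\ge\tau^2\eta/8$. We use this for the indices with $\mu_j>\theta$. By (\ref{rows}) there are at most $kb/\theta^2$ of them. Every other index has $t_j\ge(1-\theta)^2\tau$.\qed

\noindent{\bf Proof of the sufficient sample size:} We first show that $\E\delta(s)\le C\Psi$. Put $D:=1+\kappa\sqrt\nu$ and $H:=\kappa^{1/3}$. As $\delta(s)\le p$, we may assume that $\nu D<1$. Then $M=kD$. With $\Lambda:=\log(e/(\nu D))\ge1$, we have to prove
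\begin{equation}\label{goal}
\E\,\delta(s)/k\le C(H+D\Lambda).
\end{equation}

Suppose first that $b\ge\nu^{-1/2}$. Then $1/a\le\kappa/b\le D$. Lemma \ref{slack} with $v=s$ and $\tau^2=2\Lambda$ gives $\delta(s)/k\le1+2\Lambda D+4D$, which implies (\ref{goal}).

Suppose now that $b<\nu^{-1/2}$, so that $1+\nu b\kappa\le D$. For $\theta=1/2$ and $\tau^2\ge32\Lambda$, Lemma \ref{master} gives
\begin{equation}\label{opt}
\E\,\delta(s)/k\le C\Bigl(D+\tau^2(1+\nu b\kappa)+\tau^2\eta^2\kappa/b+b\,e^{-\tau^2\eta/8}\Bigr).
\end{equation}
If $b\le\max\{D,H\}$, the choice $\eta=0$, $\tau^2=32\Lambda$ proves (\ref{goal}). Otherwise $D<b<\nu^{-1/2}$, and $\ell:=\log(b/H)$ satisfies $0<\ell\le\log\nu^{-1/2}\le\Lambda$. Choose
$$T:=\ell\sqrt{\frac{\kappa}{b(1+\nu b\kappa)}},\qquad\tau^2:=32\Lambda+T,\qquad\eta:=\frac{8\ell}{\tau^2}\le\frac14.$$
The last term of (\ref{opt}) equals $H$. The third is at most $64\ell^2\kappa/(bT)=64\,T(1+\nu b\kappa)$. Finally, as $\sqrt{\kappa/b}=He^{-\ell/2}$,
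$$T(1+\nu b\kappa)=\ell\sqrt{\kappa/b+\nu\kappa^2}\le H\ell e^{-\ell/2}+\Lambda\kappa\sqrt\nu\le H+D\Lambda.$$
This proves (\ref{goal}) in all cases.

Markov's inequality and Lemma \ref{transfer} now give $n_\alpha(\Sigma,k)\le C_\alpha\Psi(p,k,\kappa)$. If $k\le p/2$, Proposition \ref{nsp} gives $\bar n_\alpha(\Sigma,k)\le n_{(1+\alpha)/2}(\Sigma,2k)$, and $\Psi(p,2k,\kappa)\le3\Psi(p,k,\kappa)$. If $k>p/2$, then $\bar n_\alpha\le p\le2\Psi$.\qed

\subsection{Proof of Theorem \ref{first}}

\begin{lemm}\label{base}
Consider a sequence of correlation matrices with $L\to\infty$ and $\log b=o(L)$. There is a vector $w$, a function of $z$, with $\|w\|_1=k$ and $w'\Sigma w\le k/L$, that has the following property. The vector $h^0:=\sqrt{2L}\,(w-s)$ belongs to $\cD(s)$ and, with probability tending to $1$ over $s$,
$$\E\bigl[2z'h^0-(h^0)'\Sigma h^0\,\big|\,s\bigr]\ge(2-o(1))kL.$$
\end{lemm}
{\bf Proof:} Let $m:=\lceil kbL\rceil=ke^{o(L)}$, which is eventually at most $p$. Put $w_j=(k/m)\,{\rm sign}(z_j)$ at the $m$ indices with largest $|z_j|$, and $w_j=0$ elsewhere. Then $\|w\|_1=k$, so $h^0\in\cD(s)$. Moreover $w'\Sigma w\le bk^2/m\le k/L$.

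Fix $\theta\in(0,1)$, put $t=\sqrt{2(1-\theta)L}$, and define
$$\phi:=\Bigl(\sum_j\min\{1,(|z_j|-t)_+\}^2\Bigr)^{1/2}.$$
At least $\phi^2$ of the $|z_j|$ exceed $t$. The variable $\phi$ is a $\sqrt b$-Lipschitz function of $A^{-1}z$, so ${\rm Var}\,\phi\le b\le m$ by the Gaussian Poincar\'e inequality. On the other hand,
$$\E\phi^2\ge p\,\P(|z_1|>t+1)=ke^{(\theta-o(1))L},$$
so $\E\phi^2/m\to\infty$. By Chebyshev's inequality, $\P(\phi^2\ge m)\to1$. On this event $z'w\ge kt$, and $z'w\ge0$ always. As $\theta$ is arbitrary, $\E\,z'w\ge(1-o(1))k\sqrt{2L}$. Hence $\E[2z'h^0\,|\,s]\ge(4-o(1))kL$.

The variable $s'\Sigma s$ has mean $k$ and variance at most $2\nu^2pb=2k^2b/p=o(k^2)$. So, with probability tending to $1$ over $s$,
$$(h^0)'\Sigma h^0\le2L\bigl(\sqrt{s'\Sigma s}+\sqrt{k/L}\bigr)^2\le(2+o(1))kL.$$
Subtracting the two estimates proves the lemma.\qed

\noindent{\bf No effect:} Take any sequence $\Sigma\in\cS$. Here $H=\kappa^{1/3}=o(L)$. Fix $\theta\in(0,1/2]$ and apply Lemma \ref{master} with
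$$\tau^2=\frac{2L}{(1-\theta)^4},\qquad\eta=\frac{8\ell}{\tau^2},\qquad\ell=\max\{0,\log(b/H)\}.$$
We have $\eta/\sqrt a\le8\ell\sqrt{\kappa/b}/\tau^2\le8H/\tau^2\to0$. In particular $\eta\le1$ eventually. Also $b\sqrt{\nu/a}\le\kappa\sqrt\nu\to0$. The last two terms in Lemma \ref{master} add up to at most $4H/\theta^2+4=o(L)$. Letting $\theta\to0$, we find that $\rho:=\delta(s)/(2kL)$ satisfies $\limsup\E\rho\le1$.

By Lemma \ref{base} and (\ref{delta}), $\E(1-\rho)_+\to0$. Hence $\E|\rho-1|=\E\rho-1+2\E(1-\rho)_+\to0$. Lemma \ref{transfer} gives $n_\alpha/(2kL)\to1$. The convergence is uniform because the sequence $\Sigma$ was arbitrary.

\medskip
\noindent{\bf Loss:} There is $\gamma\in(0,1]$ such that eventually $\kappa\ge\gamma L^3$. Use the matrix of Section \ref{cluster} with
$$N=288L,\qquad r=\bigl\lfloor L\sqrt{\gamma\omega/864}\bigr\rfloor.$$
For large $L$ we have $2\le r\le N$ and $B\le\omega p/k$. The condition number is at most $3r^2N/\omega\le\kappa$, and $b\le B=O(L)$. With probability at least $1-6\omega-o(1)$, both Lemma \ref{hub} and Lemma \ref{base} apply. They provide $h,h^0\in\cD(s)$, and by the Cauchy--Schwarz inequality
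$$2|(h^0)'\Sigma h|\le2\sqrt{2L}\Bigl(\frac{Ur}{3\sqrt N}+\sqrt{\frac kL}\sqrt{\frac{Ur}9}\Bigr)\le\frac{Ur}{18}+k\sqrt r.$$
Using $h^0+h\in\cD(s)$ in (\ref{delta}), we get
$$\delta(s)\ge(2-o(1))kL+\frac{Ur}9-\frac{Ur}{18}-k\sqrt r\ge(2-o(1))kL+\frac{kr}{36}.$$
Since $r/L$ has a positive limit, Lemma \ref{transfer} concludes the proof.\qed

\subsection{Proofs of Propositions \ref{nsp} and \ref{ic}}

{\bf Proof of Proposition \ref{nsp}:} Define $\varphi_0(x)=|x|$, $\varphi_{\pm1}(x)=\pm x$ and $\varphi_*(x)=-|x|$. For $u\in\{0,1,-1,*\}^p$, let $F(u)=1$ if some non-zero $h\in\ker X$ satisfies $\sum_j\varphi_{u_j}(h_j)\le0$, and let $F(u)=0$ otherwise. For a sign vector $u$, $F(u)=1$ means that $u$ is not identifiable. If $u$ equals $*$ on a set $J$ and $0$ elsewhere, $F(u)=1$ means that the null space property fails on $J$.

Consider $F$ as a function of one coordinate, the others being fixed. Since $\varphi_*=\min\{\varphi_1,\varphi_{-1}\}$ and $\varphi_0=\max\{\varphi_1,\varphi_{-1}\}$, we have $F(*)=\max\{F(1),F(-1)\}$ and $F(0)\le\min\{F(1),F(-1)\}$. Hence $F(*)+F(0)\le F(1)+F(-1)$.

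Start from a uniform sign vector with $2k$ non-zero entries. Replace these entries, one after the other, by independent uniform elements of $\{0,*\}$. No step increases $\E F$. The final set $J$ is uniform given its size, and $\P(|J|\ge k)\ge1/2$. Failure of the null space property passes to supersets. Therefore $\frac12(1-p^X_{\rm NSP}(k))\le1-p^X_{\rm Idtf}(2k)$.\qed

\noindent{\bf Proof of Proposition \ref{ic}:} Choose an integer $m>4$ with $(1+2/\sqrt m)/(1-2/\sqrt m)\le\kappa$, and put $\gamma=1-1/(2m)$. Form $\lfloor p/(m+1)\rfloor$ independent blocks, and make the remaining columns independent standard Gaussian. A block has $m$ independent standard Gaussian columns $X_i$ and a last column
$$X_j=\frac2m\sum_iX_i+\sqrt{1-4/m}\;\xi_j,$$
with $\xi_j$ standard Gaussian and independent of the $X_i$. The eigenvalues of $\Sigma$ are $1$ and $1\pm2/\sqrt m$, so $\Sigma\in\cS$.

Let $Z$ count the blocks in which $s$ equals $1$ on the first $m$ indices and $0$ on the last. A given block is counted with probability $(1+o(1))(\nu/2)^m(1-\nu)$. Two given blocks are both counted with probability $1+o(1)$ times the square of this number. As $p\nu^m\ge\sqrt p$, the second moment method shows that $Z\to\infty$ in probability.

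Condition on $s$ and on $X_I$, which we may assume injective. For the last index $j$ of a counted block,
$$X_j'X_I(X_I'X_I)^{-1}s_I=2+\sqrt{1-4/m}\;\xi_j'X_I(X_I'X_I)^{-1}s_I.$$
The second terms are independent and symmetric. So irrepresentability holds with conditional probability at most $2^{-Z}$, whatever $n$ is, and $\E\,2^{-Z}\to0$.\qed

\end{document}
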